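\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\st}{\le_{st}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Do More Claims Give a Larger Total?\\ Stochastically Increasing Sums and Location-Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Claims drawn from a location-scale mixture of elliptical distributions typically take negative values, and then more claims need not give a stochastically larger total. This paper studies when they do. Let $S_n$ be the sum of $n$ independent copies of any nondegenerate variable $Y$ with $P(Y<0)>0$. We prove that $S_n\st S_m$ for some $m>n$ if and only if the infinite-horizon ruin probability of the walk is at most a constant multiple of the left tail of $S_n$. If $Y$ is aperiodic and not constant on $\{Y\ge0\}$, the validity of this bound for some $n$ is equivalent to $S_n\st S_{n+1}$ for all large $n$; the remaining cases are settled too. The order $S_n\st S_m$ always forces $\kappa(m-n)\ge\log(m/n)$, where $e^{-\kappa}$ is the value of $Ee^{-\theta Y}$ at its abscissa of convergence. For generalized hyperbolic claims of index $-1/2\le\lambda<0$, which include the normal inverse Gaussian laws, this inequality is also sufficient, and the endpoint $-1/2$ is sharp. A similar exact criterion is obtained for homogeneous, conditionally independent hyperbolic skew-$t$ or skew-slash claims with a common mixing variable. The results are applied to the collective risk model.
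\end{abstract}

\section{Introduction and Motivation}\label{introduction}
The usual stochastic order ranks two risks when every increasing utility function ranks them the same way; see \citet{shaked2007} for its theory and \citet{denuit2006} for its role in actuarial science. Conditions for this and other integral orders were found by \citet{muller2001} for normal vectors, by \citet{yin2021} for elliptical vectors, and by \citet{jamali2020} for normal mean-variance mixtures. \citet{pu2021} brought these models together in the class of generalized location-scale mixtures of elliptical (GLSE) distributions,
\begin{equation}\label{glse}
\boldsymbol Y\overset{d}{=}\boldsymbol\mu+\alpha(\boldsymbol Z)\boldsymbol X+\beta(\boldsymbol Z)\boldsymbol\delta ,
\end{equation}
where $\boldsymbol X$ is centered elliptical with scale matrix $\boldsymbol\Sigma$, the vector $\boldsymbol Z$ is independent of $\boldsymbol X$, and $\alpha,\beta\ge0$.

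One of their applications is the collective risk model, in which a random number of GLSE claims is added up. Their Corollary 5.3 asserts in particular that a stochastically larger claim count gives a stochastically larger total. This is classical for nonnegative claims \citep[Theorem 1.A.4]{shaked2007}. GLSE claims, however, usually take both signs, and the assertion can then fail. With independent $N(\mu,1)$ claims and counts $1$ and $2$, it would compare $N(\mu,1)$ with $N(2\mu,2)$, whose distribution functions cross for every $\mu$. One might expect the same failure whenever negative claims are possible. We therefore ask:
\begin{quote}
For which claims of both signs, and for which $n<m$, is the sum $S_m$ of $m$ claims stochastically larger than the sum $S_n$ of $n$ claims?
\end{quote}

We have not found this question in the literature. The closest work concerns background risk. \citet{pomatto2020} showed that every $Y$ with finite positive mean admits an independent $W$ with $W\st W+Y$. Their $W$ is built for the purpose, whereas here it has to be $S_n$. \citet{mu2024} proved, for bounded $Y$, that $W\st W+Y$ if the density $g$ of $W$ satisfies $g'/g\le\theta$ for some $\theta>0$ with $Ee^{-\theta Y}\le1$. These two inequalities never hold together for $W=S_n$, since the first forces $Ee^{-\theta W}=\infty$. \citet{aubrun2009} and \citet{mu2021} compared equally long sums from two different laws. The literature on the ``fallacy of large numbers'' \citep{samuelson1963,nielsen1985,ross1999} does vary the number of gambles, but it does so for a given utility function.

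For independent, identically distributed claims we characterize, with no moment or regularity assumption, the laws for which $S_n\st S_m$ for some $m>n$ (Theorem \ref{some-m}) and those for which $S_n\st S_{n+1}$ for all large $n$ (Theorem \ref{one-step}). Both characterizations rest on one condition from ruin theory: ruin at any time must be about as likely as ruin at a fixed time. This regime is known to occur for convolution equivalent tails when Cram\'er's condition fails \citep{veraverbeke1977,korshunov1997}. We then prove a lower bound, valid for every law, on how large $n$ and $m$ must be (Theorem \ref{universal}). Generalized hyperbolic claims of index $-1/2\le\lambda<0$ attain this bound for every pair $n<m$ (Theorem \ref{gh}). For instance, there is a symmetric normal inverse Gaussian law with mean $\mu$ and variance $1$ for which
\[
S_1\st S_2\st S_3\st\cdots\quad\text{if and only if}\quad \mu\ge1+\log2 .
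\]
We also treat normal mean-variance claims that share their mixing variable. There the order requires a polynomially heavy mixing tail, and we find the exact condition for the hyperbolic skew-$t$ and skew-slash laws (Corollary \ref{skewt}).

Section \ref{preliminaries} describes the models and quotes the tools we need. Section \ref{walks} deals with arbitrary independent claims, and Section \ref{results} with location-scale mixtures. Section \ref{applications} returns to the collective risk model, and Section \ref{remarks} lists what remains open. One computation is placed in the Appendix.

\section{Preliminaries}\label{preliminaries}
The words increasing and decreasing are meant weakly. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\overline\Phi=1-\Phi$. For measures or functions, $A\lesssim B$ means that $A\le CB$ for some constant $C\in(0,\infty)$, and $A\asymp B$ means that $A\lesssim B\lesssim A$. Products and powers of measures are convolutions. The claims are $Y_1,Y_2,\dots$, and $S_0=0$, $S_n=Y_1+\dots+Y_n$.

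\subsection{Mixture models for the claims}
Our explicit criteria concern the case of (\ref{glse}) in which each claim has the law of
\begin{equation}\label{nmv}
Y=\mu+\delta Z+\sqrt Z\,X,\qquad X\sim N(0,1)\text{ independent of }Z>0 .
\end{equation}
A scale $\sigma\neq1$ is covered by replacing $(\mu,\delta)$ with $(\mu/\sigma,\delta/\sigma)$. If $Z$ has the generalized inverse Gaussian law ${\rm GIG}(\lambda,\chi,\tau)$, with density proportional to $z^{\lambda-1}e^{-(\chi/z+\tau z)/2}$, then $Y$ is generalized hyperbolic (GH); see \citet{bn1982}. Here $\chi,\tau\ge0$, with $\chi>0$ if $\lambda\le0$ and $\tau>0$ if $\lambda\ge0$. The case $\lambda=-1/2$ is the normal inverse Gaussian (NIG) law, and $\tau=0$ is the hyperbolic skew-$t$ law. If $1/Z\sim{\rm beta}(a,1)$, then $Y$ has the hyperbolic skew-slash law of \citet{arslan2008}.

Put $\omega=\sqrt{\delta^2+\tau}$. For $\omega>0$, the GH density at $\mu+y$ is proportional to $e^{\delta y}r^{\lambda-1/2}K_{\lambda-1/2}(\omega r)$, where $r=\sqrt{\chi+y^2}$ and $K$ is the modified Bessel function. As $K_\nu(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$, there is $C>0$ such that
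\begin{equation}\label{gh-tail}
f_Y(-x)\sim Cx^{\lambda-1}e^{-(\delta+\omega)x},\qquad x\to\infty .
\end{equation}

\subsection{The usual stochastic order and three tools}
We write $V\st W$ if $P(V\le x)\ge P(W\le x)$ for all $x$. Equivalently, $Ef(V)\ge Ef(W)$ for every decreasing $f\ge0$. The order is preserved by adding an independent variable to both sides, and by weak limits.

\begin{lemma}\label{finner}
\citep{finner1992} Let each of the events $E_1,\dots,E_m$ be determined by a subset of a family of independent variables, and let every variable belong to exactly $n$ of these subsets. Then $P(\bigcap_iE_i)\le\prod_iP(E_i)^{1/n}$.
\end{lemma}

\begin{lemma}\label{spitzer}
\citep[Theorem 48.1]{sato1999} Let $(L_s)$ be a L\'evy process with $\int_1^\infty s^{-1}P(L_s<0)\,ds<\infty$. Then $\inf_{s\ge0}L_s$ is finite and infinitely divisible. It has no Gaussian part, and its L\'evy measure is $\int_0^\infty s^{-1}P(L_s\in dx)\,ds$ restricted to $x<0$.
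\end{lemma}

\begin{lemma}\label{id}
\begin{enumerate}
\item \citep[Theorem 51.6]{sato1999} A law on $(0,\infty)$ with a completely monotone density is infinitely divisible.
\item \citep{halgreen1979} GIG laws are self-decomposable. In particular, they are infinitely divisible with a decreasing L\'evy density.
\end{enumerate}
\end{lemma}

\section{Stochastically Increasing Random Walks}\label{walks}
Throughout this section the $Y_i$ are independent copies of a nondegenerate variable $Y$ with law $\rho$ and $P(Y<0)>0$. Put
\[
F_n(x)=P(S_n\le x),\qquad \Psi(x)=P(S_j\le x\text{ for some }j\ge0).
\]
If the $Y_i$ are read as gains, $\Psi(-u)$ is the probability of ruin with initial capital $u$. We have $\Psi>0$, $F_n\le\Psi$, and $\Psi=1$ on $[0,\infty)$. The strong Markov property and the monotonicity of $\Psi$ give
\begin{equation}\label{supermult}
\Psi(x+y)\ge\Psi(x)\Psi(y),\qquad x,y\in\R .
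\end{equation}

\begin{definition}
Let $n\ge1$. Condition $({\rm R}_n)$ holds if there is $C<\infty$ with $\Psi(x)\le CF_n(x)$ for all $x\le0$, and hence for all $x\in\R$.
\end{definition}

The third step of the next proof adapts the Datko--Pazy argument from semigroup theory \citep[Section 4.4]{pazy1983}.

\begin{lemma}\label{gap}
Under $({\rm R}_n)$, $S_j\to\infty$ almost surely, and for all large $m$,
\begin{equation}\label{gap-ineq}
F_n(x-1)-F_m(x)\ge\tfrac12F_n(x-1)\one_{\{x\le0\}},\qquad x\in\R .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1.} Fix an integer $N\ge4C$, and choose $L>0$ so that $P(|S_{in}|<L\text{ for all }i\le N)\ge1/2$. For $x\le-L$ and $0\le j<N$, consider the event
\[
\{|S_{in}|<L\text{ for all }i\le j,\ \ S_{(j+1)n}-S_{jn}\le x-L\}.
\]
It has probability at least $F_n(x-L)/2$ and implies $S_{(j+1)n}<x\le-L$. These $N$ events are therefore disjoint, and
\begin{equation}\label{decay}
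\Psi(x)\ge\tfrac N2F_n(x-L)\ge2\Psi(x-L),\qquad x\le-L .
\end{equation}

\emph{Step 2.} By (\ref{decay}), $\inf_jS_j>-\infty$ almost surely. A nondegenerate random walk either oscillates or drifts, so $S_j\to\infty$. The walk is thus transient, and $K=\sum_{j\ge0}P(|S_j|\le L)<\infty$ \citep[XII.2 and VI.10]{feller1971}. By the strong Markov property, the expected number of visits to $(y-L,y]$ is at most $K\Psi(y)$. Summing over $y=x,x-L,\dots$ and using (\ref{decay}), we get
\[
\sum_{j\ge0}F_j(x)\le2K\Psi(x),\qquad x\le-L .
\]

\emph{Step 3.} For $0\le j\le m$ we have $F_{m-j}\le\Psi\le CF_n$, so
\[
F_m(x)=EF_{m-j}(x-S_j)\le CF_{n+j}(x).
\]
Summing over $j$ gives $(m+1)F_m(x)\le2CK\Psi(x)$ for $x\le-L$. Moreover $\Psi(x)\le CF_n(x-1)/\Psi(-1)$ by (\ref{supermult}). Hence $F_m(x)/F_n(x-1)\to0$ uniformly in $x\le-L$.

\emph{Step 4.} Choose $x_0\ge0$ with $P(S_n>x_0-1)\le1/2$. On $[-L,x_0]$ the same ratio is at most $F_m(x_0)/F_n(-L-1)$, which tends to $0$. So (\ref{gap-ineq}) holds on $(-\infty,x_0]$ for large $m$.

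For $x>x_0$, let $p=P(S_n>x-1)\le1/2$, $B_1=S_n$ and $B_2=S_{2n}-S_n$. Take $m\ge2n$ so large that $P(S_{m-n}\ge1)\ge3/4$. The two events $\{B_i>x-1,\ S_m-B_i\ge1\}$ each have probability at least $3p/4$, and their intersection has probability at most $p^2$. Thus $P(S_m>x)\ge3p/2-p^2\ge p$, which is (\ref{gap-ineq}).
\end{proof}

\begin{theorem}\label{some-m}
For each $n\ge1$ the following statements are equivalent:
\begin{enumerate}
\item $S_n\st S_m$ for some $m>n$.
\item $S_n\st S_m$ for all large $m$.
\item Condition $({\rm R}_n)$ holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{gap} gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear. Assume 1 and put $\ell=m-n$. Then $EF_n(x-S_\ell)=F_m(x)\le F_n(x)$ for all $x$, so $(F_n(x-S_{j\ell}))_{j\ge0}$ is a nonnegative supermartingale. Stopping it at the first $j$ with $S_{j\ell}\le x$ yields
\[
F_n(x)\ge F_n(0)\,P(S_{j\ell}\le x\text{ for some }j)\ge P(Y\le0)^{n}\cdot P(Y\le0)^{\ell-1}\Psi(x).
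\]
For the last factor, let the walk take $\ell-1$ nonpositive steps after it first enters $(-\infty,x]$. This proves 3.
\end{proof}

We call the walk \emph{eventually increasing} if $S_n\st S_{n+1}$ for some $n\ge1$. Adding independent steps shows that the order then persists for all larger $n$. This property is more delicate than the one in Theorem \ref{some-m}, because the arithmetic of the steps and their positive part now matter.

\begin{definition}
The closed group generated by the differences of points in the support of $Y$ is either $\R$ or $d\mathbb Z$ with $d>0$. In the first case the \emph{offset} of $Y$ is $o=0$. In the second it is the number $o\in[0,d)$ with $Y\in o+d\mathbb Z$. We call $Y$ \emph{aperiodic} if $o=0$.
\end{definition}

\begin{theorem}\label{one-step}
\begin{enumerate}
\item Let $Y$ be aperiodic. The walk is eventually increasing if and only if $({\rm R}_n)$ holds for some $n$ and $Y$ is not almost surely constant on $\{Y\ge0\}$, that is,
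\begin{equation}\label{two-values}
P(0\le Y\le b)>0\quad\text{and}\quad P(Y>b)>0\qquad\text{for some }b\ge0 .
\end{equation}
\item If $Y$ has offset $o>0$, then $S_n\st S_{n+1}$ if and only if the same order holds for the walk with the aperiodic steps $Y_i-o$.
\end{enumerate}
\end{theorem}

The proof restates the order as positivity of $\rho^n*k$ for a signed kernel $k$. This resembles the eventual positivity of polynomials studied by \citet{handelman1986}. The telescoping sum in Step 1 is a variant of the usual construction of catalysts; compare \citet{aubrun2009}.

\begin{proof}
1. \emph{Necessity.} Let $S_n\st S_{n+1}$. Theorem \ref{some-m} gives $({\rm R}_n)$, and so $P(Y>0)>0$ by Lemma \ref{gap}. If (\ref{two-values}) fails, then $Y\in(-\infty,0)\cup\{b\}$ for some $b>0$, with $p=P(Y=b)\in(0,1)$. Then $P(S_{n+1}\ge nb)=p^{n+1}<p^n=P(S_n\ge nb)$, a contradiction.

\emph{Sufficiency.} Let $k=\one_{[0,\infty)}-F_1$. Its positive and negative parts are
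\[
k^+(x)=P(Y>x)\one_{\{x\ge0\}},\qquad k^-(x)=P(Y\le x)\one_{\{x<0\}} .
\]
Since $\rho^j*k=F_j-F_{j+1}$, we must find $j$ with $\rho^j*k\ge0$. Put $w_s=\Psi\one_{(-\infty,s]}$. For a finite measure $\nu$,
\begin{equation}\label{shift}
\nu([t,\infty))>0\quad\Longrightarrow\quad w_{s+t}\lesssim\nu*w_s .
\end{equation}
Indeed, if $\nu([t,t'])>0$ and $x\le s+t$, then $\nu*w_s(x)\ge\nu([t,t'])\Psi(-t')\Psi(x)$ by (\ref{supermult}).

\emph{Step 1. There are $r\ge1$, $s\in\R$ and a measure $Q_0\lesssim\rho^r$ with $w_s\lesssim Q_0*k$.}

Fix $m>n$ satisfying (\ref{gap-ineq}), and let $\ell=m-n$. By $({\rm R}_n)$ and (\ref{supermult}), $w_0\lesssim F_n(\cdot-1)-F_m$.

Let $y_0$ be a point in the support of $\rho$. Each element of the group generated by differences of support points has the form $u-v$, where $u$ and $v$ are sums of the same number $r_0$ of support points. In the nonlattice case this group is dense, and we choose $0<y_0+u-v<1/\ell$. In the lattice case it contains $-y_0$, and we choose $y_0+u=v$. Let $A$ and $B$ be $\rho^{r_0+1}$ and $\rho^{r_0}$ conditioned on small neighborhoods of $y_0+u$ and $v$; in the lattice case these are point masses. Then $A\lesssim\rho^{r_0+1}$ and $B\lesssim\rho^{r_0}$, and $0\le x-y\le1/\ell$ for all $x$ in the support of $A$ and $y$ in the support of $B$. Set
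\[
\nu_i=A^{\ell-1-i}B^i,\qquad Q_0=\sum_{i=0}^{\ell-1}\rho^{n+i}\nu_i,\qquad r=n+(r_0+1)(\ell-1).
\]
Each summand of $Q_0$ is $\lesssim\rho^r$, and
\[
Q_0*k=\nu_0*F_n-\nu_{\ell-1}*F_m+\sum_{i=1}^{\ell-1}(\nu_i-\nu_{i-1})*F_{n+i}.
\]
The last sum is nonnegative because $\nu_i\st\nu_{i-1}$. Also $\nu_0$ is stochastically smaller than $\nu_{\ell-1}$ shifted by $1$. Hence $Q_0*k\ge\nu_{\ell-1}*(F_n(\cdot-1)-F_m)$, and (\ref{shift}) completes the step.

\emph{Step 2. Let $U$ be the restriction of $\rho$ to $(-\infty,b]$, with $b$ as in (\ref{two-values}). There are $q\ge1$ and a measure $Q_1\lesssim\rho^q$ with $U^q*k^-\le Q_1*k$.}

Choose $b'>b$ with $P(Y\ge b')>0$, and then $i$ so large that $s+ib'\ge(r+i)b$. Let $q=r+i$. The function $U^q*k^-$ vanishes on $[qb,\infty)$ and is at most $\rho^q*F_1=F_{q+1}\le\Psi$. By (\ref{shift}) and Step 1,
\[
U^q*k^-\le w_{qb}\le w_{s+ib'}\lesssim\rho^i*w_s\lesssim(\rho^iQ_0)*k .
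\]
So a large multiple of $\rho^iQ_0$ serves as $Q_1$.

\emph{Step 3. There is $C_1>0$ with $\rho*k^-\le C_1U*|k|$.}

For independent copies $Y,Y',Y''$ we have
\begin{align*}
(\rho-U)*k^-(x)&=P(Y>b,\ Y+Y'\le x<Y),\\
U*k^-(x)&=P(Y''\le b,\ Y''+Y'\le x<Y''),\\
U*k^+(x)&=P(Y''\le b,\ Y''\le x<Y''+Y).
\end{align*}
Suppose that the first event occurs and $0\le Y''\le b$. Then the second occurs if $Y''>x$, and the third occurs if $Y''\le x$. Hence $P(0\le Y\le b)\,(\rho-U)*k^-\le U*|k|$, and we may take $C_1=1+1/P(0\le Y\le b)$.

\emph{Step 4. There is a measure $Q\lesssim\rho^q$ with $\rho^q*k^-\le Q*k$.}

Put $W=2C_1U$. Since $|k|=k+2k^-$, Step 3 reads $(\rho-W)*k^-\le\frac12W*k$. Convolving with the positive measure $T=\sum_{j=0}^{q-1}\rho^{q-1-j}W^j$ gives
\[
(\rho^q-W^q)*k^-\le\tfrac12(TW)*k .
\]
By Step 2, $Q=\frac12TW+(2C_1)^qQ_1$ has the required properties.

\emph{Step 5.} Choose an integer $N\ge1$ with $Q\le N\rho^q$, and let $R=\rho^q-Q/N$, so that $0\le R\le\rho^q$. Expand $\rho^{qN}=(R+Q/N)^N$. Since $Q*k\ge0$, every term containing a factor $Q$ has a nonnegative convolution with $k$. Keeping only the first two terms, we obtain
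\[
\rho^{qN}*k\ge R^{N-1}*(R*k+Q*k)\ge R^{N-1}*(Q*k-\rho^q*k^-)\ge0 .
\]
Thus $S_{qN}\st S_{qN+1}$.

2. Let $S_n'=S_n-no\in d\mathbb Z$. The order $S_n\st S_{n+1}$ says that $S'_n\st S'_{n+1}+o$. Applying the increasing map $x\mapsto d\lfloor x/d\rfloor$ gives $S_n'\st S'_{n+1}$. The converse holds because $o\ge0$.
\end{proof}

We next ask how early the order can occur. Define
\[
M(\theta)=Ee^{-\theta Y},\qquad\gamma=\sup\{\theta\ge0:M(\theta)<\infty\},\qquad\kappa=-\log M(\gamma),
\]
with $\kappa=-\infty$ if $\gamma=\infty$ or $M(\gamma)=\infty$. The following proof tilts the law at $\gamma$ to reach a heavy tail, as \citet{foss2007} do for twofold convolutions on a half-line.

\begin{theorem}\label{universal}
If $1\le n<m$ and $S_n\st S_m$, then $0<\gamma<\infty$ and
\begin{equation}\label{bound}
\kappa\,(m-n)\ge\log(m/n).
\end{equation}
\end{theorem}
\begin{proof}
For $\theta\ge0$ the order gives $M(\theta)^m\le M(\theta)^n$, so $M(\theta)\le1$ whenever it is finite. As $P(Y<0)>0$, we have $M(\theta)\to\infty$. Therefore $\gamma<\infty$, and $M(\gamma)\le1$ by Fatou's lemma.

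Under $\widetilde P$, let the steps be independent with law $e^{-\gamma y}\rho(dy)/M(\gamma)$, and put $\widetilde F_j(x)=\widetilde P(S_j\le x)$. The decreasing function $s\mapsto e^{-\gamma s}\one_{\{s\le x\}}$ gives
\begin{equation}\label{tilted}
\widetilde F_m(x)\le e^{\kappa(m-n)}\widetilde F_n(x),\qquad x\in\R .
\end{equation}
Fix $L>0$. There is a sequence $x\to-\infty$ along which $\widetilde F_n(x-L)/\widetilde F_n(x)\to1$. Otherwise $\widetilde F_n$ would decay exponentially, and $M(\gamma+\varepsilon)$ would be finite for some $\varepsilon>0$.

Arrange $Y_1,\dots,Y_m$ on a circle, and let $B_1,\dots,B_m$ be the sums of $n$ consecutive terms. Put $p=\widetilde F_n(x-L)$. By Lemma \ref{finner}, some $B_i$ is at most $x-L$ with probability at least $1-(1-p)^{m/n}$. Since $S_m-B_i$ is independent of $B_i$,
\[
\widetilde F_m(x)\ge1-(1-p)^{m/n}-mp\,\widetilde P(S_{m-n}>L).
\]
Divide by $\widetilde F_n(x)$, pass to the limit along the sequence, and let $L\to\infty$. With (\ref{tilted}), this yields $m/n\le e^{\kappa(m-n)}$. In particular $\kappa>0$, so $\gamma>0$.
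\end{proof}

Thus $S_n\st S_m$ is impossible for normal and skew-normal claims ($\gamma=\infty$), for Student and Cauchy claims ($\gamma=0$), and for Laplace claims ($M(\gamma)=\infty$). For exponential tails with a power correction, the sign of $\kappa$ decides.

\begin{corollary}\label{explicit}
Let $Y$ have a positive density on $\R$, and let $F_1(-x)\asymp(1+x)^{-p}e^{-\gamma x}$ on $x\ge0$ for some $p\in\R$ and $\gamma>0$. Then the walk is eventually increasing if and only if $\kappa>0$.
\end{corollary}
\begin{proof}
Necessity is Theorem \ref{universal}. Let $\kappa>0$. Then $M(\gamma)<\infty$, so $p>1$. For $x>0$, the event $S_j\le-x$ forces $Y_i\le-x/j$ for some $i\le j$. Hence
\[
F_j(-x)\le jEF_1\bigl(-\max\{x+S_{j-1},x/j\}\bigr)\le Cj(1+x/j)^{-p}e^{-\gamma x}e^{-\kappa(j-1)} .
\]
Since $(1+x/j)^{-p}\le j^p(1+x)^{-p}$, summing over $j\ge1$ gives $({\rm R}_1)$. Now apply Theorem \ref{one-step}.
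\end{proof}

\begin{example}
In general $\kappa>0$ cannot replace $({\rm R}_n)$. Borrowing a tail from \citet[Example 1]{foss2007}, let $P(Y=-3^j)=3^{-j}e^{-3^j}$ for $j\ge1$, and spread the remaining mass uniformly on $[1,2]$. Then $\gamma=1$ and $M(1)\le1/2+1/e<1$. The support of $S_n$ in $[-x,0]$ is covered by $O(\log^nx)$ intervals of length $n$, so $F_n$ is constant on arbitrarily long subintervals of $(-\infty,0)$. But $({\rm R}_n)$ and (\ref{decay}) would give $F_n(x-iL)\le C2^{-i}F_n(x)$ for $x\le-L$. Hence $S_n\st S_m$ fails for all $1\le n<m$.
\end{example}

\section{Stochastic Ordering Results for Location-Scale Mixtures}\label{results}
\subsection{Independent mixing variables}
Let the claims be independent and GH. From (\ref{nmv}), $M(\theta)=e^{-\theta\mu}Ee^{(\theta^2/2-\theta\delta)Z}$, and therefore
\begin{equation}\label{gh-kappa}
\gamma=\delta+\omega,\qquad\kappa=\gamma\mu-c,\qquad c=\log Ee^{\tau Z/2}\in[0,\infty].
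\end{equation}
We have $c=\infty$ if $\lambda\ge0$, and $c=0$ if $\tau=0$. If $\lambda=-a<0$ and $\tau>0$, then
\[
e^c=\frac{2^{a-1}\Gamma(a)}{(\chi\tau)^{a/2}K_a(\sqrt{\chi\tau})} .
\]
In the NIG case this is $c=\sqrt{\chi\tau}$. The exact criterion depends on the following bound for the mixing process.

\begin{lemma}\label{gig}
Let $-1/2\le\lambda<0$, and let $(T_s)$ be the subordinator with $T_1\sim{\rm GIG}(\lambda,\chi,\tau)$. It has no drift, and its L\'evy density is $e^{-\tau u/2}\zeta(u)$ with $\zeta$ decreasing. For each $s>0$, $T_s$ has a density that is at most $se^{cs}e^{-\tau u/2}\zeta(u)$.
\end{lemma}
\begin{proof}
Put $a=-\lambda$, and first let $\tau=0$. For $v>0$, $Ee^{-v^2Z/2}$ is a constant multiple of $v^aK_a(\sqrt\chi\,v)$. If $a<1/2$, then $K_a=K_{-a}$ and formula 10.32.8 of \citet{olver2010} show that $z^aK_a(z)$ is a constant multiple of $\int_1^\infty e^{-zt}(t^2-1)^{-a-1/2}dt$. Hence
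\[
Ee^{-v^2Z/2}=Ee^{-v\Lambda_1},\qquad\Lambda_1=\sqrt\chi\,(1+\xi),
\]
where $\xi$ has density proportional to $t^{-a-1/2}(t+2)^{-a-1/2}$ on $(0,\infty)$. If $a=1/2$, the same identity holds with $\xi=0$. By Lemma \ref{id}(1), $\Lambda_1$ is the value at time $1$ of a subordinator $(\Lambda_s)$. Let $d_0$ be its drift and $\eta$ its L\'evy measure.

The first passage time of a standard Brownian motion at level $y>0$ has Laplace transform $e^{-vy}$ at $v^2/2$, and density
\[
f_y(u)=(2\pi u^3)^{-1/2}\,y\,e^{-y^2/(2u)} .
\]
We may therefore realize $T_s$ as the passage time of an independent Brownian motion at level $\Lambda_s$. By the subordination formula \citep[Theorem 30.1]{sato1999}, $T$ has no drift and has the continuous L\'evy density
\[
\zeta(u)=d_0(2\pi u^3)^{-1/2}+\int f_y(u)\,\eta(dy).
\]
It is decreasing by Lemma \ref{id}(2). Since $\Lambda_s=d_0s+\sum_{r\le s}\Delta\Lambda_r$ and $f_y(u)/y$ is decreasing in $y$,
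\[
f_{\Lambda_s}(u)\le d_0s(2\pi u^3)^{-1/2}+\sum_{r\le s}f_{\Delta\Lambda_r}(u).
\]
Taking expectations shows that the density $Ef_{\Lambda_s}(u)$ of $T_s$ is at most $s\zeta(u)$.

The case $\tau>0$ follows by exponential tilting. It multiplies the density of $T_s$ by $e^{cs-\tau u/2}$ and the L\'evy density by $e^{-\tau u/2}$.
\end{proof}

\begin{theorem}\label{gh}
Let the claims be independent with a common GH law, and let $\kappa$ be given by (\ref{gh-kappa}).
\begin{enumerate}
\item The walk is eventually increasing if and only if $\lambda<0$ and $\kappa>0$. Otherwise $S_n\st S_m$ fails for all $1\le n<m$.
\item If $-1/2\le\lambda<0$, then for all $1\le n<m$,
\[
S_n\st S_m\quad\Longleftrightarrow\quad\kappa\,(m-n)\ge\log(m/n).
\]
\item If $\lambda<-1/2$ and $\gamma>0$, there is $m_0$, not depending on $\mu$, with the following property. Whenever $m\ge m_0$, $1\le n<m$ and $\mu$ is such that $\kappa(m-n)=\log(m/n)$, the order $S_n\st S_m$ fails.
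\end{enumerate}
\end{theorem}
\begin{proof}
1. If $\kappa>0$, then $\lambda<0$, $\gamma>0$ and $\omega>0$, so Corollary \ref{explicit} applies by (\ref{gh-tail}). If $\kappa\le0$, use Theorem \ref{universal}.

2. Necessity is Theorem \ref{universal}. For sufficiency we show that the all-time minimum of a suitable L\'evy process is a convolution factor of its value at a finite time. As above, $\gamma>0$ and $\omega>0$.

Let $L^0_s=\delta T_s+B_{T_s}$, where $B$ is a standard Brownian motion independent of $T$. Then $S_j\overset d=L_j^0+j\mu$. Write $g_u$ for the $N(\delta u,u)$ density. By subordination, $L^0$ has the L\'evy density
\[
\Pi(y)=\int_0^\infty g_u(y)e^{-\tau u/2}\zeta(u)\,du .
\]
By Lemma \ref{gig}, the density $p_s$ of $L^0_s$ satisfies $p_s\le se^{cs}\Pi$. For $x>0$,
\[
e^{\gamma x}\Pi(-x)=\int_0^\infty(2\pi u)^{-1/2}e^{-(x-\omega u)^2/(2u)}\zeta(u)\,du .
\]
The kernel multiplying $\zeta$ has total mass $1/\omega$ for every $x>0$. For $x'>x$, the ratio of the two kernels is proportional to $e^{-(x'^2-x^2)/(2u)}$, which increases in $u$. The normalized kernels are therefore stochastically increasing in $x$. As $\zeta$ is decreasing, so is $e^{\gamma x}\Pi(-x)$.

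Fix $t>0$, and put $\mu_t=(c+1/t)/\gamma>0$ and $L_s=L_s^0+\mu_ts$. For $x>0$, the density of $L_s$ at $-x$ is
\begin{equation}\label{density-bound}
p_s(-x-\mu_ts)\le se^{cs}e^{-\gamma\mu_ts}\Pi(-x)=se^{-s/t}\Pi(-x).
\end{equation}
Also $P(L_s<0)\le Ee^{-\gamma L_s}=e^{-s/t}$, so Lemma \ref{spitzer} applies to $I=\inf_{s\ge0}L_s$. By (\ref{density-bound}), the L\'evy density of $I$ is at most $\int_0^\infty e^{-s/t}ds\cdot\Pi=t\Pi$, which is the L\'evy density of $L_t$. The L\'evy--Khintchine formula now provides an infinitely divisible variable $J$, independent of $I$, with
\[
L_t\overset d=I+J .
\]

For $h>0$ we have $I\le L_h+\inf_{s\ge0}(L_{h+s}-L_h)$, and the last infimum is a copy of $I$ independent of $L_h$. This is the observation behind the recursion of \citet{lindley1952}. Adding an independent copy of $J$ to both sides gives $L_t\st L_{t+h}$, that is,
\[
L^0_t\st L^0_{t+h}+\frac h\gamma\Bigl(c+\frac1t\Bigr),\qquad t,h>0 .
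\]
Chain these inequalities along a partition of $[n,m]$ and let its mesh tend to $0$. We obtain
\[
L_n^0\st L_m^0+\frac{c(m-n)+\log(m/n)}{\gamma}.
\]
By assumption the last constant is at most $\mu(m-n)$. Hence $S_n\st S_m$.

3. See the Appendix.
\end{proof}

\subsection{A common mixing variable}
Now let
\begin{equation}\label{common-model}
Y_i=\mu+\delta Z+\sqrt Z\,X_i,\qquad i\ge1,
\end{equation}
where the $X_i$ are independent standard normal variables, independent of a single $Z>0$. Each vector $(Y_1,\dots,Y_n)$ is then of the form (\ref{glse}) with $\boldsymbol\Sigma=\mathbf I_n$. The claims are dependent, so Section \ref{walks} does not apply. The relevant quantity is the tail exponent
\[
a^*=\limsup_{z\to\infty}\frac{-\log P(Z>z)}{\log z}\in[0,\infty].
\]

\begin{theorem}\label{common}
Let the claims follow (\ref{common-model}), and let $1\le n<m$.
\begin{enumerate}
\item If $S_n\st S_m$, then $\delta>0$ and $2\mu\delta(m-n)\ge a^*\log(m/n)$. In particular $a^*<\infty$.
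\item Suppose that $Z$ has a density $h$ and that $z^{1+a}h(z)$ is increasing on $(0,\infty)$ for some $a>0$. If $\delta>0$ and $2\mu\delta(m-n)\ge a\log(m/n)$, then $S_n\st S_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $V_t=\delta tZ+\sqrt{tZ}\,X$, with $X=X_1$, and let $D=\mu(m-n)$ and $r=m/n$. Then $S_n\st S_m$ means $V_n\st V_m+D$.

1. If $\delta\le0$, then $V_m\le\sqrt r\,V_n$. Every quantile $v$ of $V_n$ would satisfy $v\le\sqrt r\,v+D$, which is impossible because $V_n$ is unbounded below. So $\delta>0$.

The density $p_t$ of $V_t$ satisfies $p_t(-y)=e^{-2\delta y}p_t(y)$. Let $\overline G(x)=P(V_n>x)$. Applying the order to the decreasing function $y\mapsto e^{-2\delta y}\one_{\{y<-x\}}$ gives
\begin{equation}\label{reflect}
P(V_m>x+D)\le e^{2\delta D}\,\overline G(x).
\end{equation}
Since now $V_m\ge\sqrt r\,V_n$, we get $\overline G(r^{-1/4}x)\le e^{2\delta D}\overline G(x)$ for large $x$. By iteration, $\overline G(x)$ is eventually bounded below by a power of $x$. Consequently the event $E_x=\{V_n>x,\ |X|\le x^{1/4}\}$ has probability $(1-o(1))\overline G(x)$.

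Fix $1<r'<r$. There is $\varepsilon>0$ such that, for large $x$, on $E_x$ we have $Z>\varepsilon x$ and hence
\[
V_m-r'V_n=(r-r')\delta nZ+(\sqrt r-r')\sqrt{nZ}\,X\ge D .
\]
Thus (\ref{reflect}) at the point $r'x$ gives $\overline G(r'x)\ge(1-o(1))e^{-2\delta D}\overline G(x)$. Iterating again,
\[
\limsup_{x\to\infty}\frac{-\log\overline G(x)}{\log x}\le\frac{2\delta D}{\log r'} .
\]
As $P(Z>\varepsilon x)\ge P(E_x)$, the same bound holds for $a^*$. Let $r'\uparrow r$.

2. It suffices to show that $V_t+\frac a{2\delta}\log t$ is stochastically increasing in $t>0$. Its distribution function at $x$ is $E\Phi((y-\delta U)/\sqrt U)$, where $U=tZ$ and $y=x-\frac a{2\delta}\log t$. This is continuous in $t$. Except at the single $t$ where $y=0$, we may differentiate under the expectation, since the derivative of the integrand is locally bounded uniformly in $Z$. The derivative equals
\[
-\frac1{2t}E\Bigl[g_U(y)\Bigl(y+\delta U+\frac a\delta\Bigr)\Bigr],
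\]
where $g_u$ is again the $N(\delta u,u)$ density. We must show that this expectation is nonnegative, which is clear for $y>0$.

Let $y=-v<0$ and $w(u)=(v+\delta u)/\sqrt u$. Then $g_u(-v)=\phi(w(u))/\sqrt u$ and
\[
g_u(-v)(\delta u-v)=-2u\frac d{du}\overline\Phi(w(u)).
\]
If $U$ has a Pareto density $au_0^au^{-1-a}\one_{\{u>u_0\}}$, integration by parts gives
\[
E[g_U(-v)(\delta U-v)]=2a\overline\Phi(w(u_0))-2aE\overline\Phi(w(U))\ge-2aE\overline\Phi(w(U)).
\]
The increasing function $z^{1+a}h(z)$ tends to $0$ at the origin, because $h$ is integrable. So the law of $U=tZ$ is a mixture of such Pareto laws over $u_0>0$, and the inequality between the outer terms holds for it as well. Using $\overline\Phi(w)\le\phi(w)/w$, we get
\[
E[g_U(-v)(\delta U-v)]\ge-2aE\Bigl[g_U(-v)\frac U{v+\delta U}\Bigr].
\]
Let $\bar u=E[Ug_U(-v)]/E[g_U(-v)]$. The function $u/(v+\delta u)$ is concave, so Jensen's inequality yields
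\[
\delta\bar u-v\ge-\frac{2a\bar u}{v+\delta\bar u}.
\]
If $\delta\bar u<v$, the right side is at least $-a/\delta$. Thus $-v+\delta\bar u+a/\delta\ge0$ in all cases, as required.
\end{proof}

\begin{corollary}\label{skewt}
Let the claims follow (\ref{common-model}), and let $1\le n<m$.
\begin{enumerate}
\item If $Z\sim{\rm GIG}(\lambda,\chi,\tau)$ with $\tau>0$, then $S_n\st S_m$ fails.
\item If $Z\sim{\rm GIG}(-a,\chi,0)$ (hyperbolic skew-$t$) or $1/Z\sim{\rm beta}(a,1)$ (hyperbolic skew-slash), where $a>0$, then
\[
S_n\st S_m\quad\Longleftrightarrow\quad\delta>0\ \text{ and }\ 2\mu\delta\,(m-n)\ge a\log(m/n).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $a^*=\infty$. In the second, $a^*=a$, and $z^{1+a}h(z)$ is proportional to $e^{-\chi/(2z)}$ or to $\one_{\{z>1\}}$. Both functions are increasing.
\end{proof}

\section{Some Applications}\label{applications}
\subsection{The collective risk model}
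Claim counts are always taken to be independent of the claims. Say that a portfolio is \emph{count-monotone from $n_0$} if $S_{N_1}\st S_{N_2}$ for all counts $N_1\st N_2$ with values in $\{n_0,n_0+1,\dots\}$. Claims that can be negative never allow $n_0=0$, because $S_0=0$.

\begin{corollary}\label{collective}
Let $n_0\ge1$.
\begin{enumerate}
\item Independent GH claims with $-1/2\le\lambda<0$ are count-monotone from $n_0$ if and only if $\kappa\ge\log(1+1/n_0)$.
\item The claims of Corollary \ref{skewt}(2) are count-monotone from $n_0$ if and only if $\delta>0$ and $2\mu\delta\ge a\log(1+1/n_0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Constant counts show that count-monotonicity implies $S_n\st S_{n+1}$ for all $n\ge n_0$. Conversely, these orders make $n\mapsto P(S_n>x)$ increasing on $n\ge n_0$, so that $P(S_{N_1}>x)\le P(S_{N_2}>x)$. Now apply Theorem \ref{gh}(2) and Corollary \ref{skewt}(2), noting that $\log(1+1/n)$ is decreasing.
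\end{proof}

Suppose a second portfolio has the same mixing structure, with parameters satisfying $\mu'+z\delta'\ge\mu+z\delta$ on the support of $Z$. Built from the same random variables, its claims are pointwise larger. So under the conditions of Corollary \ref{collective}, the usual-order conclusion of Corollary 5.3 in \citet{pu2021} does hold, for unit weights and counts of at least $n_0$.

\subsection{Repeated gambles}
Read $Y_i$ as the gain from the $i$th play of a gamble. Then $S_n\st S_m$ says that $m$ plays are at least as good as $n$ plays for every bounded increasing utility function.

\begin{example}
Let the $Y_i$ be independent and NIG with $\delta=0$ and $\chi=\tau=1$. They are symmetric about $\mu$, have variance $1$, and $\kappa=\mu-1$. Theorem \ref{gh} gives the following. If $\mu\le1$, no longer sum dominates a shorter one. If $\mu=1.1$, then $S_n\st S_{n+1}$ exactly for $n\ge10$, and for $m>1$ we have $S_1\st S_m$ exactly for $m\ge38$. The whole sequence $S_1,S_2,\dots$ is increasing exactly when $\mu\ge1+\log2$. By contrast, the order never holds for normal gambles with the same mean and variance. Nor does it hold for the same NIG gambles with a common mixing variable.
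\end{example}

\section{Concluding Remarks}\label{remarks}
For independent, identically distributed claims, Theorems \ref{some-m} and \ref{one-step} characterize when longer sums eventually become stochastically larger. For two families of location-scale mixtures we have also found exactly which pairs of sums are ordered.

Two questions remain open. For independent GH claims with $\lambda<-1/2$ and $\kappa>0$, we know that the walk is eventually increasing and that the bound (\ref{bound}) is not always attained, but we do not know the exact threshold. For a common mixing variable, Theorem \ref{common} leaves a gap for irregular mixing laws, and it does not cover general functions $\alpha,\beta$ or general matrices $\boldsymbol\Sigma$ in (\ref{glse}).

\appendix
\section{The proof of Theorem \ref{gh}(3)}
Let $a=-\lambda>1/2$ and $q=\lceil a\rceil$. Suppose that $S_n\st S_m$ and $mM(\gamma)^m=nM(\gamma)^n$. Put $u(\theta)=M(\theta)/M(\gamma)$ and $G(u)=u^n/n-u^m/m$. Then
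\[
M^n-M^m=nM(\gamma)^n\,G\circ u,\qquad G'(1)=0,\qquad G''(1)=-(m-n).
\]
For $j\ge1$ and $\gamma/2\le\theta<\gamma$, the $j$th derivative of $M^n-M^m$ is $Ef(S_n)-Ef(S_m)$, where $f(x)=(-x)^je^{-\theta x}$. The function $f\one_{(-\infty,0)}$ is nonnegative and decreasing, and $f\one_{[0,\infty)}$ is bounded uniformly in $\theta$. Hence every derivative of $G\circ u$ is bounded below as $\theta\uparrow\gamma$. We show that this is false for large $m$.

Let $\varepsilon=\gamma-\theta\downarrow0$. By (\ref{gh-tail}), $u^{(j)}$ has a finite limit for $j<a$, and for some $A>0$,
\[
u^{(j)}\sim A\log(1/\varepsilon)\quad(j=a),\qquad u^{(j)}\sim A\,\Gamma(j-a)\,\varepsilon^{a-j}\quad(j>a).
\]
In particular $u^{(q)}\to\infty$ and $\varepsilon u^{(q+1)}/u^{(q)}\to q-a$. Also $G'(u)\sim(m-n)(1-u)$.

If $q=1$, integrating $u'$ gives $1-u\sim\varepsilon u'/a$. Since $a>1/2$,
\[
(G\circ u)''=G''(u)u'^2+G'(u)u''\sim-(m-n)\Bigl(2-\frac1a\Bigr)u'^2\to-\infty .
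\]
This is a contradiction for every $m$.

If $q\ge2$, the limit $v=u'(\gamma-)$ is finite. It is the left derivative of $\log M$ at $\gamma$, so $v=v_0-\kappa/\gamma$, where $v_0$ is its value for $\mu=c/\gamma$. For that $\mu$, the strictly convex function $\log M$ vanishes at $0$ and at $\gamma$, and hence $v_0>0$. By concavity of the logarithm,
\[
\kappa=\frac{\log(m/n)}{m-n}\le\frac{\log m}{m-1}.
\]
So $v>0$ for all $m\ge m_0$, where $m_0$ depends only on $\gamma v_0$. For such $m$ we have $1-u\sim v\varepsilon$, and Fa\`a di Bruno's formula gives
\begin{align*}
(G\circ u)^{(q+1)}&=G'(u)u^{(q+1)}+(q+1)G''(u)u'u^{(q)}+O(1)\\
&\sim-(m-n)(1+a)\,v\,u^{(q)}\to-\infty .
\end{align*}
The omitted terms are bounded because they involve only derivatives of $u$ of order at most $q-1<a$. This contradiction completes the proof.\qed

\end{document}
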